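# Conformalized Interaction Without an Observation Model: Handling Reactive & Impatient Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermittent quantile tracking (IQT) calibrates a robot's prediction intervals from occasional expert labels, weighting each label by the inverse of its probability. That probability describes a person who watches the intervals and may react to them. We ask whether calibration is possible when it is unknown and can change arbitrarily whenever the robot updates. The answer depends on the expert's *patience* $m$: the number of labels they will give, without seeing an update, before their behavior may change anyway. With $T$ steps and intervention rates at least $c$, we prove that the minimax coverage gap of nontrivial methods and the minimax average quantile regret are both of order

$$(cT)^{-\frac{2^{m-1}-1}{2^m-1}},$$

with constants independent of $m$, $c$ and $T$. The exponents are $0,\frac13,\frac37,\frac7{15},\dots$. Thus updating after every label fails in the worst case. A patience of $\log_2\log(cT)\pm O(1)$ is necessary and sufficient to match the rate of a robot that knows every observation probability. The rates are attained by Hold Quantile Tracking (HQT), which randomly postpones updates and asks for no extra labels. We also determine the cost of drifting attention, and show that patience two suffices when the scores do not react to the interaction.

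## 1 Introduction

In interactive imitation learning (IL), a robot receives corrections from a human expert during deployment. Zhao et al. (2025) use these corrections to calibrate uncertainty online. Their method, ConformalDAgger, is built on IQT, which requires the probability $p_t$ of receiving a label at each step.

The human's contribution to $p_t$ is hard to know. In their hardware study, Zhao et al. fix it at $0.2$ by having the interface prompt the user. The same interface displays the robot's uncertainty. An unprompted user might become vigilant when the intervals grow, relax when they shrink, or disengage when several corrections have no visible effect. Each update can then invalidate what the robot has learned about $p_t$.

This raises a question: *how long must the expert's behavior stay fixed for the robot to calibrate without a model of it?*

We first give an algorithm. If the robot holds its intervals still after a label, the wait for the next label is an unbiased estimate of the missing weight $1/p_t$. However, the next label needs a weight too, and the expert will not wait indefinitely. HQT ends this chain at random, with holding probabilities that decay doubly exponentially.

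Our main result is that this schedule is optimal for every patience level. We construct environments in which miscoverage before the $k$-th label is exactly invisible unless the robot keeps waiting after that label. The robot must therefore wait often enough at every depth $k$, which is incompatible with the usual square-root rate for any fixed $m$.

## 2 Related Work

**Online Conformal Prediction with Missing Labels.** Adaptive conformal inference (Gibbs & Candès, 2021) and quantile tracking (Angelopoulos et al., 2023) observe every label. Zhao et al. (2025) and Wang et al. (2025) handle intermittent labels with known probabilities. Tu & Giesecke (2026) treat feedback that is missing completely at random, and Skalse et al. (2026) let the learner randomize its own queries.

The closest guarantee is that of Qiao et al. (2026), who establish the minimax coverage rate $(cT)^{-1/2}$ for nondegenerate methods with known probabilities. With estimated probabilities, their doubly robust bound contains a product of estimation errors, whose rate under adaptive logging they leave open. In our model, we attain the known-probability rate without fitting either an observation or an outcome model, and determine exactly when this is possible.

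**Unknown Observation Probabilities.** Using a waiting time in place of $1/p$ goes back to inverse sampling (Haldane, 1945). It appears in online learning as geometric resampling (Neu & Bartók, 2013), and in federated learning (Wang & Ji, 2024). Gokcesu & Kozat (2019) derive weights for online convex optimization from priors and from the gaps between observations. Reusing the last received value is the "hold" strategy of networked control (Schenato, 2009). HQT borrows these ideas. The new difficulty is that an adversary resets $p$ after each update, and the time spent measuring $p$ must itself be calibrated.

**Batched Bandits.** Our exponents also occur in bandits with $m$ batches (Perchet et al., 2016), and our lower bound borrows the idea of splitting over depths from Gao et al. (2019). There, $m$ limits how often the learner may adapt. Here it limits how long the learner can usefully refrain from adapting.

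## 3 Online Conformal Prediction with Unknown Intervention Rates

**Setting.** Fix a target miscoverage $\alpha\in(0,\frac12]$, a rate floor $c\in(0,\frac12]$, and a horizon $T$ with $n:=cT\ge1$. Nonconformity scores are rescaled to lie in $(0,1]$. The expert has patience $m\in\{1,2,\dots,\infty\}$. Time is divided into *segments*, and step $t$ proceeds as follows.

1. If $t$ opens a segment, the robot posts a threshold $q_t$. Otherwise $q_t=q_{t-1}$.
2. The environment sees everything so far and chooses, possibly at random, a score $s_t$ and a rate $p_t\in[c,1]$. Unless $t$ opens a segment, $p_t=p_{t-1}$.
3. A fresh $\mathrm{obs}_t\sim\mathrm{Bernoulli}(p_t)$ is drawn. If it equals one, the robot receives a label and sees $s_t$. It never sees $p_t$.
4. The robot may close the segment. The segment closes automatically at its $m$-th label.

Automatic closing only frees the expert, since the robot may post the same threshold again. The case $m=\infty$ includes every rate $p_t=g(q_t)\ge c$ with $g$ unknown and possibly discontinuous.

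Let $e_t=\mathbb 1\{s_t>q_t\}-\alpha$, and let $\ell(q,s)=(\mathbb 1\{s>q\}-\alpha)(s-q)$ be the quantile loss. We evaluate all steps, labeled or not:

$$\mathrm{Gap}=\Big|\frac1T\sum_{t=1}^T e_t\Big|,\qquad \mathrm{Reg}=\max_u\frac1T\sum_{t=1}^T\big[\ell(q_t,s_t)-\ell(u,s_t)\big].$$

Throughout,

$$\lambda=n^{-1/(2^m-1)},\qquad \varepsilon_m=(\lambda n)^{-1/2}=n^{-\frac{2^{m-1}-1}{2^m-1}},\tag{1}$$

with $\lambda=1$ and $\varepsilon_\infty=n^{-1/2}$ when $m=\infty$.

**Background: Intermittent Quantile Tracking.** IQT updates $q_{t+1}=q_t+\gamma e_t\,\mathrm{obs}_t/p_t$. Its $O(1/T)$ guarantee should be read as a bound on $|\mathbb E\frac1T\sum_te_t|$, as in Wang et al. (2025). It cannot hold on every path, because possibly no label arrives.

Replacing $p_t$ by a constant guess causes lasting bias. Suppose $s_t\equiv\tau$, and the rate is $c$ when $q_t<\tau$ and one otherwise. The iterates are bounded, so a fraction $\alpha$ of the *labeled* steps are miscovered in the long run. The true miscoverage $x$ therefore solves $cx/(cx+1-x)=\alpha$. For $\alpha=0.1$ and $c=0.2$, this gives $x=5/14\approx36\%$ at every constant step size.

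**Hold Quantile Tracking (HQT).** HQT keeps an internal threshold $z_t$ and a carried error $w_t$. After the $k$-th label of a segment, it holds the posted threshold with probability

$$\rho_k=\tfrac12\lambda^{2^{k-1}}\quad(k<m),\qquad \rho_m=0.$$

> **Algorithm 1: HQT.** Choose $z_1\in[0,1]$ and set $w_1=0$. For $t=1,\dots,T$:
>
> 1. If $t$ opens a segment, post $q_t=\mathrm{clip}_{[0,1]}(z_t)$.
> 2. Set $z_{t+1}=z_t+\gamma w_t$.
> 3. If no label arrives, set $w_{t+1}=w_t$.
> 4. If the segment's $k$-th label arrives, toss a fresh coin. With probability $\rho_k$, *hold* and set $w_{t+1}=e_t/\rho_k$. Otherwise set $w_{t+1}=0$ and close the segment.

A held error is added once per step until the next label, so its expected total weight is $1/p_t$.

**Proposition 1.** *For every $m$, every environment and every $\gamma>0$, HQT satisfies*

$$\mathbb E\,\mathrm{Gap}\le\frac1{\gamma T}+11\varepsilon_m,\qquad \mathbb E\,\mathrm{Reg}\le\frac1{2\gamma T}+8\gamma T\varepsilon_m^2+7\varepsilon_m.$$

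*With $\gamma=1/(4T\varepsilon_m)$, these bounds are $15\varepsilon_m$ and $11\varepsilon_m$.*

The proof is in Appendix A.

*Practical Note: Using HQT in ConformalDAgger.* For vector actions, run one copy per threshold with a shared coin. Each copy can regard the others as part of the environment, so Proposition 1 holds per coordinate with no dependence on dimension. Robot queries gated by the posted intervals preserve our assumptions. When $m=\infty$, the coin is fair, and a fixed $\gamma$ gives the coverage bound without knowledge of $c$ or $T$.

## 4 Expert Patience: A Sharp Limit on Calibration

A robot can make its gap small without looking at data, by alternating between empty and full sets. To exclude this, call a robot *nontrivial* if $\mathbb E\,\mathrm{Reg}\le\alpha/32$ in every admissible environment that draws each score afresh from one fixed distribution. Tuned HQT is nontrivial once $11\varepsilon_m\le\alpha/32$.

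**Proposition 2.** *There is $\kappa>0$, depending only on $\alpha$, such that for all $m,c,T$ and every randomized robot, some environment forces $\mathbb E\,\mathrm{Reg}\ge\kappa\varepsilon_m$. If the robot is nontrivial, some environment also forces $\mathbb E\,\mathrm{Gap}\ge\kappa\varepsilon_m$.*

The proof is in Appendix B. For intuition, let *phase $k$* of a segment be the wait for its $k$-th label, and suppose the robot spends $n_k/c$ steps in that phase. The environment secretly makes the expert attentive or inattentive in each segment. In phase $k$, it raises scores under the inattentive expert and lowers them under the attentive one, so that the changes cancel among labeled steps.

Only later waiting times expose this correlation. A change of size $n_{k+1}^{-1/2}$ can therefore stay hidden, at a cost of $n_k/(n\sqrt{n_{k+1}})$. Balancing these costs with $n_1\approx n$ and $n_{m+1}\approx1$ gives (1).

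**Takeaway 1: A robot that updates after every label cannot be guaranteed to calibrate.** Such a robot plays the game with $m=1$, however patient the expert is. If it is nontrivial, its worst-case gap is a constant, whichever estimator of $p_t$ it uses.

**Takeaway 2: A little patience replaces the observation model.** The ratio of $\varepsilon_m$ to the known-probability rate is $n^{1/(2^{m+1}-2)}$. This stays bounded exactly when $m\ge\log_2\log n-O(1)$. For $n=10^4$ and $m=3$, it is below two.

## 5 Extensions: Drifting Attention & Non-Interactive Scores

**Drifting Attention.** The rate may also vary with fatigue or with the robot's state. Take $m=\infty$ and drop the requirement $p_t=p_{t-1}$. The *drift* of an environment against a robot is $\mathbb EV/T$, where

$$V=\sum_{t\text{ not opening a segment}}\big|1/p_t-1/p_{t-1}\big|.$$

Changes that follow the robot's updates are not counted.

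**Proposition 3.** *Under drift at most $\Delta$, the bounds of Proposition 1 for $m=\infty$ hold with $2\Delta$ added. Proposition 2 holds for this class with $\varepsilon_m$ replaced by $\min\{1,n^{-1/2}+\Delta\}$.*

HQT is thus rate-optimal without knowing $\Delta$ (Appendix C).

**Non-Interactive Scores.** In IL, an intervention moves the robot and changes its later scores. A stock price does not react to being observed. This difference changes the minimax rate.

**Proposition 4.** *Suppose $m\ge2$ and the scores are fixed in advance, while the rates remain adversarial as in Section 3. Then a deterministic robot achieves $\mathbb E\,\mathrm{Gap}\le11n^{-1/2}$ and $\mathbb E\,\mathrm{Reg}\le8n^{-1/2}$.*

The proof is in Appendix D. At patience two, the rate is therefore $n^{-1/2}$ for time series and $n^{-1/3}$ under interaction.

## 6 Conclusion

We determined the minimax cost of calibrating against an expert whose intervention rate is unknown and reacts to the robot. Randomly postponing updates is optimal at every patience level, and doubly logarithmic patience recovers the known-probability rate.

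Our results are theoretical, and the constants are not optimized. An expert who intervenes *because* the current action is wrong is covered only through the drift term, which may then be large. The lower bounds assume that the robot cannot buy extra labels at a known rate.

# Appendix

The *phase* $k_t$ is one plus the number of labels received before step $t$ in its segment.

## A Proof of Proposition 1

We begin with a deterministic lemma. Superscript $(j)$ refers to segment $j\le J$.

**Lemma 1.** *Suppose $z^{(1)}\in[0,1]$, $z^{(j+1)}=z^{(j)}+\gamma D_j$ and $q^{(j)}=\mathrm{clip}_{[0,1]}(z^{(j)})$, where $D_j$ is a nonnegative combination of the errors $e_t$ in segment $j$. Put $Q=\sum_jD_j^2$. For $f$ constant on segments, put $\mathcal E(f)=\sum_{t\le T}f_te_t-\sum_jf^{(j)}D_j$. Then*

$$T\,\mathrm{Gap}\le\frac1\gamma+\sqrt Q+|\mathcal E(1)|,\qquad T\,\mathrm{Reg}\le\frac1{2\gamma}+\frac{\gamma Q}2+\frac{|\mathcal E(1)|+|\mathcal E(1-2q)|}2.$$

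*Proof.* If $z^{(j)}>1$, every score is covered and $D_j\le0$. If $z^{(j)}<0$, none is covered and $D_j\ge0$. By induction, $z^{(j)}\in[-\gamma\sqrt Q,1+\gamma\sqrt Q]$ for all $j\le J+1$. Hence $|\sum_jD_j|\le1/\gamma+\sqrt Q$, which gives the first bound.

The function $\Phi(z)=\max_{u\in[0,1]}(uz-u^2/2)$ has the 1-Lipschitz derivative $\mathrm{clip}_{[0,1]}$. For $u\in[0,1]$, it follows that

$$uz^{(J+1)}-\frac{u^2}2\le\Phi(z^{(J+1)})\le\frac{(z^{(1)})^2}2+\gamma\sum_jq^{(j)}D_j+\frac{\gamma^2Q}2.$$

Rearranging gives $\sum_jD_j(u-q^{(j)})\le1/(2\gamma)+\gamma Q/2$. The best comparator lies in $[0,1]$, and convexity gives $\ell(q_t,s_t)-\ell(u,s_t)\le e_t(u-q_t)$. Finally, $\mathcal E(u-q)=(u-\frac12)\mathcal E(1)+\frac12\mathcal E(1-2q)$. ∎

For HQT, $D_j$ is the sum of $w_t$ over segment $j$, truncated at $T$. Let $\mathbb E_t$ condition on everything before $\mathrm{obs}_t$ is drawn, including $(s_t,p_t)$. Set $\sigma=2T\varepsilon_m$, so that $c\sigma^2=4T/\lambda$.

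Let $a_t=1/\rho_{k_t-1}$ if $k_t>1$ and $b_t=1/\rho_{k_t}$ if $k_t<m$, each being zero otherwise. Then $|w_t|\le a_t$. Let $T_k$ count the steps in phase $k$, with $T_\infty=0$.

**Lemma 2.** *We have $\mathbb ET_m\le T\varepsilon_m$, $\;\mathbb E\sum_ta_t^2\le c\sigma^2$, $\;\mathbb E\sum_tb_t\le c\sigma^2$ and $\mathbb EQ\le4\sigma^2$.*

*Proof.* Let $H_t$ indicate a hold at step $t$, so $\mathbb E_tH_t=p_t\rho_{k_t}$. Each label in phase $k+1$ follows its own hold in phase $k$, made at the same rate. Therefore

$$\mathbb ET_{k+1}=\mathbb E\sum_{t:k_t=k+1}\frac{\mathrm{obs}_t}{p_t}\le\mathbb E\sum_{t:k_t=k}\frac{H_t}{p_t}=\rho_k\,\mathbb ET_k.$$

Thus $\mathbb ET_k\le r_kT$, where $r_k=\prod_{l<k}\rho_l=2^{1-k}\lambda^{2^{k-1}-1}$. For finite $m$, we have $r_m\le\varepsilon_m$, which proves the first claim. The next two expectations are each at most

$$T\sum_{k<m}\frac{r_k}{\rho_k}=\frac T\lambda\sum_{k<m}2^{2-k}\le c\sigma^2.$$

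Let $U_t$ be the sum of $a_{t'}$ over steps $t'\ge t$ in the segment of $t$. Then $Q\le2\sum_ta_tU_t$. Suppose $k_t=k\ge2$. The expected remaining length of any phase is at most $1/c$, and phase $l+1$ is reached with conditional probability at most $r_{l+1}/r_k$. Since every $\rho_l\le\frac12$,

$$\mathbb E_tU_t\le\frac1c\Big(a_t+\sum_{k\le l<m}\frac{r_l}{r_k}\Big)\le\frac{a_t+2}c\le\frac{2a_t}c.$$

Hence $\mathbb EQ\le(4/c)\,\mathbb E\sum_ta_t^2\le4\sigma^2$. ∎

**Lemma 3.** *For $f_t=1$ and for $f_t=1-2q_t$, we have $\mathbb E|\mathcal E(f)|\le T\varepsilon_m+3\sigma$.*

*Proof.* The update gives $\mathbb E_tw_{t+1}=(1-p_t)w_t+p_te_t\mathbb 1\{k_t<m\}$. Equivalently,

$$e_t-w_t=e_t\mathbb 1\{k_t=m\}+\frac{w_{t+1}-w_t}{p_t}-\frac{w_{t+1}-\mathbb E_tw_{t+1}}{p_t}.$$

Multiply by $f_t$ and sum by parts. With $M=\sum_tf_t(w_{t+1}-\mathbb E_tw_{t+1})/p_t$,

$$\mathcal E(f)=\sum_{t:k_t=m}f_te_t+\frac{f_Tw_{T+1}}{p_T}+\sum_{t=2}^Tw_t\Big(\frac{f_{t-1}}{p_{t-1}}-\frac{f_t}{p_t}\Big)-M.\tag{2}$$

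We bound the four terms in turn.

- The first is at most $T_m$ in absolute value.
- A nonzero $w_{T+1}$ was set at a label in the last segment. So the square of the second term is at most $\sum_t\mathrm{obs}_tw_{t+1}^2/p_t^2$. Since $\mathbb E_t[\mathrm{obs}_tw_{t+1}^2]\le p_tb_t$, this has mean at most $\sigma^2$.
- The third vanishes. If $t$ opens a segment then $w_t=0$, and otherwise $f_t/p_t=f_{t-1}/p_{t-1}$.
- The fourth is a sum of martingale differences. Since $\mathbb E_t(w_{t+1}-w_t)^2\le2p_t(b_t+a_t^2)$, we get $\mathbb EM^2\le4\sigma^2$.

Lemma 2 and Jensen's inequality finish the proof. ∎

Substituting Lemmas 2 and 3 into Lemma 1 gives

$$T\,\mathbb E\,\mathrm{Gap}\le\frac1\gamma+5\sigma+T\varepsilon_m,\qquad T\,\mathbb E\,\mathrm{Reg}\le\frac1{2\gamma}+2\gamma\sigma^2+3\sigma+T\varepsilon_m.$$

This is Proposition 1. ∎

## B Proof of Proposition 2

The *outcome* of step $t$ is $(\mathrm{obs}_t,\mathrm{obs}_ts_t)$. Let $\mathcal H_t$ consist of the robot's random seed and the outcomes before $t$. It determines $q_t$, $k_t$ and the segments so far. We call $\mathcal H_{T+1}$ the *record*, and write $G=\sum_te_t$.

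### B.1 Score Distributions

For $|\theta|\le\alpha/4$, let $F_\theta$ put mass $(1-\alpha-\theta)/2$ on each of $\frac14,\frac12$, and mass $(\alpha+\theta)/2$ on each of $\frac34,1$. This family is affine in $\theta$, and

$$F_\theta(s>q)=F_0(s>q)+\theta h(q),$$

where $h\in[\frac12,1]$ on $I=[\frac14,1)$ and $h=0$ elsewhere.

The expected loss $L_\theta(q)$ under $F_\theta$ has right derivative $\alpha-F_\theta(s>q)$. For $\theta\ge0$, it follows that $L_\theta$ is minimized at $\frac34$, that $L_{-\theta}$ is minimized at $\frac12$, and that $L_\theta(\frac12)-L_\theta(\frac34)=\theta/4$. Also, $L_0(q)-\min L_0\ge\alpha/8$ outside $I$.

Each construction below has three environments $P_0,P_+,P_-$. Under $P_0$, scores are drawn afresh from $F_0$. We may assume that

$$\mathbb E_0\,\#\{t:q_t\notin I\}\le T/4.\tag{3}$$

Otherwise $\mathbb E_0\mathrm{Reg}>\alpha/32$, so the regret bound holds and the robot fails to be nontrivial.

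Under $P_\pm$, the law of $s_t$ given $\mathcal H_t$ will be $F_{\pm\theta_t}$, where $\theta_t\ge0$ is the same function of $\mathcal H_t$ for both signs. Define the functions of the record

$$R_+=\sum_t\big[L_{\theta_t}(q_t)-L_{\theta_t}(\tfrac34)\big],\qquad R_-=\sum_t\big[L_{-\theta_t}(q_t)-L_{-\theta_t}(\tfrac12)\big].$$

Since $L_\theta+L_{-\theta}=2L_0$ is minimized at $\frac12$,

$$R_\pm\ge0,\qquad R_++R_-\ge\tfrac14\sum_t\theta_t,\qquad T\,\mathbb E_\pm\mathrm{Reg}\ge\mathbb E_\pm R_\pm.\tag{4}$$

### B.2 The Square-Root Bound

This step is a standard two-point argument. Take $p_t\equiv c$ and i.i.d. scores from $F_0$ or $F_{\pm\theta}$, with $\theta=\alpha/(16\sqrt n)$. On the record,

$$\mathrm{KL}(P_\pm\|P_0)\le\frac{n\theta^2}{\alpha(1-\alpha)}\le\frac1{256}.$$

By Pinsker's inequality, the total variation distance is at most $1/16$. By (4), for one sign $P_0(R_\pm\ge\theta T/8)\ge\frac12$. For that sign, $\mathbb E_\pm\mathrm{Reg}\ge7\theta/128$.

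The conditional means of $G$ given the record under $P_+$ and $P_0$ differ by $\theta X$, where $X=\sum_t(1-\mathrm{obs}_t)h(q_t)\in[0,T]$. By (3) and $c\le\frac12$, we have $\mathbb E_0X\ge3T/16$. Therefore

$$\mathbb E_0|G|+\mathbb E_+|G|\ge\theta\int X\,\min(dP_0,dP_+)\ge\theta T/8.$$

Let $\lambda_0\in(0,1)$ be a small constant depending only on $\alpha$. If $\lambda>\lambda_0$, then $\varepsilon_m\le(\lambda_0n)^{-1/2}$ and Proposition 2 follows. It remains to treat finite $m$ with $\lambda\le\lambda_0$.

### B.3 Hiding Miscoverage in One Phase

Fix $\delta\in(0,\frac12]$. At the start of each segment, the environment draws a fresh fair bit and uses the rate $p^0=c$ or $p^1=(1+\delta)c\le\frac34$ accordingly. Let $\xi_t$ be the bit in force at step $t$, and let $d_t$ count the earlier unlabeled steps of its segment. Define $\pi_t$ by

$$\frac{\pi_t}{1-\pi_t}=(1+\delta)^{k_t-1}\Big(\frac{1-p^1}{1-p^0}\Big)^{d_t}.$$

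Then $\pi_t=P_0(\xi_t=1\mid\mathcal H_t)$. Put

$$v_t=\pi_t(1-\pi_t),\qquad \bar p_t=\pi_tp^1+(1-\pi_t)p^0,\qquad \pi_t'=\pi_tp^1/\bar p_t.$$

Choose a phase $k$, an amplitude $\zeta\in(0,\alpha/4]$, and $\mathcal H_t$-measurable switches $\iota_t\in\{0,1\}$ that vanish outside phase $k$. Under $P_\pm$, draw

$$s_t\sim F_{\pm\zeta\iota_t(\pi_t'-\xi_t)}.$$

**Lemma 4.**

*(a) Under $P_\pm$, the law of $s_t$ given $\mathcal H_t$ is $F_{\pm\theta_t}$, where $\theta_t=\zeta\iota_t(\pi_t'-\pi_t)\ge\frac23\zeta\delta\iota_tv_t$.*

*(b) If $k_t\le k$, the outcome of step $t$ has the same law given $\mathcal H_t$ in all three environments.*

*(c) If $k_t>k$, the KL divergence of this law under $P_0$ from that under $P_\pm$ is at most $4cv_t\zeta^2/\alpha^2$. It is zero if the switch was off at the segment's $k$-th label.*

*Proof.* The likelihood of $\mathcal H_t$ factors over segments, and each factor involves only that segment's bit. The bits are therefore independent given $\mathcal H_t$.

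If $k_t\le k$, no perturbed score has been seen in the current segment, so $\xi_t$ has posterior mean $\pi_t$ in every environment. This gives (a), because $\pi_t'-\pi_t=\delta cv_t/\bar p_t\ge2\delta v_t/3$. A label arrives with probability $\bar p_t$. Given that it arrives, $\xi_t$ has mean $\pi_t'$, so the revealed score has law $F_0$. This gives (b).

If $k_t>k$, the score has law $F_0$ regardless of the bit, and only the label probability can differ. Under $P_\pm$, the posterior odds are those of $\pi_t$ multiplied by the likelihood ratio $\Lambda$ of the $k$-th revealed score. If the switch was off, $\Lambda=1$. In all cases,

$$|\Lambda-1|\le\frac\zeta{\alpha-\zeta}\le\frac{2\zeta}\alpha\le\frac12.$$

The posterior mean thus differs from $\pi_t$ by

$$\frac{v_t|\Lambda-1|}{1+\pi_t(\Lambda-1)}\le\frac{4v_t\zeta}\alpha.$$

The two label probabilities $x,y\in[c,\frac34]$ then differ by at most $2cv_t\zeta/\alpha$. Their divergence is at most $(x-y)^2/(y(1-y))\le16cv_t^2\zeta^2/\alpha^2$, and $v_t\le\frac14$. ∎

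Call step $t$ *good* if $q_t\in I$ and $v_t\ge e^{-8k_t}/4$.

**Lemma 5.** *Under (3), the expected number of good steps under $P_0$ is at least $T/2$.*

*Proof.* The log-odds $x$ of $\pi_t$ lie in $[-2cd_t,k_t/2]$, and $v_t\ge e^{-|x|}/4$. So $v_t<e^{-8k_t}/4$ requires $d_t>4k_t/c$. If this happens with $k_t=l$, the $\lceil4l/c\rceil$ steps before $t$ contain $Y\le l-1$ labels. Markov's inequality for $2^{-Y}$ bounds the probability of this by

$$2^{l-1}(1-c/2)^{4l/c}\le2^{l-1}e^{-2l}.$$

The sum over $l\ge1$ is $1/(e^2-2)<\frac14$. Combine this with (3). ∎

**Lemma 6.** *Let $Z=\zeta\sum_t\iota_th(q_t)(\pi_t-\xi_t)$. Then $\mathbb E_+Z^2\le(2\zeta^2/c)\,\mathbb E_+\sum_t\iota_tv_t$.*

*Proof.* Take $t\le t'$ with $\iota_t=\iota_{t'}=1$. By the proof of Lemma 4, given $\mathcal H_{t'}$ the bits are independent and $\xi_{t'}$ has mean $\pi_{t'}$. The conditional mean of $(\pi_t-\xi_t)(\pi_{t'}-\xi_{t'})$ is therefore $v_{t'}$ if the steps share a segment, and zero otherwise. Let $\chi_{t,t'}$ indicate that they share a segment and a phase. Then

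$$\mathbb E_+Z^2\le2\zeta^2\,\mathbb E_+\sum_t\iota_t\sum_{t'\ge t}\chi_{t,t'}v_{t'}.$$

Phase $k$ continues past step $t'$ with conditional probability at most $1-\bar p_{t'}$. When it does,

$$v_{t'+1}=v_{t'}\frac{(1-p^0)(1-p^1)}{(1-\bar p_{t'})^2}.$$

Since $1-p^1\le1-\bar p_{t'}$, on $\{\iota_t=1\}$ we obtain

$$\mathbb E_+[\chi_{t,t'+1}v_{t'+1}\mid\mathcal H_{t'}]\le(1-c)\chi_{t,t'}v_{t'}.$$

Summing the geometric series proves the claim. ∎

### B.4 Completing the Proof

**Choosing the Phase.** Take $\delta=\frac12$ and $\mu=e^{-15}$, and require $\lambda_0\le\mu$. For $1\le k\le m+1$, define

$$S_k=c\sum_t\mathbb 1\{k_t=k,\ q_t\in I\}\,v_t,\qquad \beta_k=\mu\,16^k\,n\lambda^{2^{k-1}-1}.$$

Since $n\lambda^{2^m-1}=1$, every $\beta_k\ge\mu$. For $k\le m$, direct calculation gives

$$\beta_k\ge\frac{\mu16^k}\lambda\ge1,\qquad \frac{\beta_{k+1}}{\beta_k}\le16\lambda\le\frac{e^{-8}}2,\qquad \frac{\beta_k}{\sqrt{\beta_{k+1}}}=\sqrt\mu\,4^{k-1}n\varepsilon_m.\tag{5}$$

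By Lemma 5, with $P_0$-probability at least $\frac13$ there are at least $T/4$ good steps. In that case $\sum_ke^{8k}S_k\ge n/16$. On the other hand, (5) gives $\sum_ke^{8k}\beta_k\le2e^8\beta_1<n/16$. So there is a largest $k\le m$ with $S_k\ge\beta_k$, and the event

$$A_k=\Big\{S_k\ge\beta_k,\ \sum_{l>k}S_l\le2\beta_{k+1}\Big\}$$

occurs. It follows that some deterministic $k$ has $P_0(A_k)\ge\eta/3$, where $\eta=2^{-k}$. Fix this $k$.

**Choosing the Perturbation.** Set

$$\iota_t=\mathbb 1\Big\{k_t=k,\ q_t\in I,\ c\sum_{t'<t}\iota_{t'}v_{t'}<\beta_k\Big\},\qquad \zeta=\frac{\alpha\eta}4\sqrt{\frac\mu{\beta_{k+1}}}\le\frac\alpha4.$$

By (5),

$$\Sigma:=\frac{\zeta\beta_k}c=\frac{\alpha\mu}{16\eta}\,T\varepsilon_m.\tag{6}$$

The sum $c\sum_t\iota_tv_t$ is always at most $2\beta_k$, and is at least $\beta_k$ on $A_k$. By Lemma 4(a),

$$\sum_t\theta_t\ge\Sigma/3\quad\text{and}\quad\sum_th(q_t)\theta_t\ge\Sigma/6\qquad\text{on }A_k.\tag{7}$$

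**Changing the Measure.** Stop the record just before the outcome of the first step $t$ at which

$$c\sum_{t'\le t}\mathbb 1\{k_{t'}>k,\ q_{t'}\in I\}\,v_{t'}>2\beta_{k+1}.$$

This condition is $\mathcal H_t$-measurable. Segments with threshold outside $I$ are never perturbed. By Lemma 4(b,c) and the chain rule, the stopped record satisfies

$$\mathrm{KL}(P_0\|P_\pm)\le8\zeta^2\beta_{k+1}/\alpha^2=\mu\eta^2/2.$$

No stopping occurs on $A_k$. By Pinsker's inequality, every record event $A\subseteq A_k$ therefore satisfies

$$P_\pm(A)\ge P_0(A)-\eta/24.\tag{8}$$

**Regret.** By (4) and (7), $R_++R_-\ge\Sigma/12$ on $A_k$. For one sign, the event $A_k\cap\{R_\pm\ge\Sigma/24\}$ has $P_0$-probability at least $\eta/6$. By (8), its $P_\pm$-probability is at least $\eta/8$. Since $R_\pm\ge0$, for that sign

$$T\,\mathbb E_\pm\mathrm{Reg}\ge\Sigma\eta/192.$$

**Coverage.** Let $G^0=\sum_t[F_0(s>q_t)-\alpha]$, a function of the record. Center each $e_t$ at its mean given the full past and $\xi_t$, and let $M$ be the sum of the centered terms. In each environment, $\mathbb EM^2\le T$. We have

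$$G=G^0+M\ \text{ under }P_0,\qquad G=G^0+\sum_th(q_t)\theta_t+M+Z\ \text{ under }P_+.$$

By Lemma 6, (1), (5) and (6),

$$\frac{\mathbb E_+Z^2}{\Sigma^2}\le\frac4{\beta_k}\le\frac{4\lambda\eta^4}\mu,\qquad \frac T{\Sigma^2}=\frac{256\,c\lambda\eta^2}{\alpha^2\mu^2}.$$

By Chebyshev's inequality, we can therefore choose $\lambda_0$, depending only on $\alpha$, so that

$$P_0(|M|>\Sigma/24)\le\eta/24,\qquad P_+(|M+Z|>\Sigma/24)\le\eta/24.$$

There are two cases.

- If $P_0(A_k\cap\{G^0\le-\Sigma/12\})\ge\eta/6$, then $P_0(G\le-\Sigma/24)\ge\eta/8$.
- Otherwise $P_0(A_k\cap\{G^0>-\Sigma/12\})\ge\eta/6$. Then (7) and (8) give $P_+(G\ge\Sigma/24)\ge\eta/12$.

So $\mathbb E|G|\ge\Sigma\eta/288$ in one of the two environments. By (6), $\Sigma\eta=\alpha\mu T\varepsilon_m/16$, which does not depend on $k$. Both claims of Proposition 2 follow. ∎

## C Proof of Proposition 3

**Upper Bound.** For $m=\infty$, we have $\rho_k=\frac12$, $a_t\le2$, $b_t=2$ and $c\sigma^2=4T$. The first three claims of Lemma 2 are then immediate, and the bound on $Q$ needs only $p_t\ge c$. In (2), the second term is at most $2/c\le\sigma$ in absolute value, the third is at most $2V$, and the bound on $M$ is unchanged. Lemma 3 thus holds with $2\Delta T$ added, and Lemma 1 gives the result.

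**Lower Bound.** Section B.2 supplies the term $n^{-1/2}$. For $\Delta>0$, regard the robot as playing with $m=1$, reposting its threshold whenever it holds. Apply Section B.3 with $k=1$, $\iota_t\equiv1$, $\zeta=\alpha/4$ and $\delta=\min\{\Delta,\frac12\}$.

Within the robot's actual segments, the rate changes only after labels. Each change adds $\delta/p^1$ to $V$, and at most $p^1T$ labels are expected. The drift is therefore at most $\delta\le\Delta$.

By Lemma 4(b), the record has the same law in all three environments. Assuming (3), Lemmas 4(a) and 5 give

$$\Gamma:=\mathbb E_0\sum_t\mathbb 1\{q_t\in I\}\theta_t\ge e^{-8}\alpha\delta T/48.$$

By (4), $\mathbb E_+R_++\mathbb E_-R_-\ge\Gamma/4$. Also, $\mathbb E_+G-\mathbb E_0G=\mathbb E_0\sum_th(q_t)\theta_t\ge\Gamma/2$. Both worst-case errors are thus at least a constant multiple of $\delta$. Taking the larger of this bound and that of Section B.2 finishes the proof. ∎

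## D Proof of Proposition 4

The robot closes each segment at its second label. Suppose segment $j$ has length $N_j$ and labels at steps $t_1<t_2$. The robot applies the update of Lemma 1 with the inverse-sampling estimate

$$D_j=(N_j-1)e_{t_1}+e_{t_2}.$$

For the analysis, extend the fixed score sequence and run until the segment containing $T$ closes. This adds at most $2/c$ steps in expectation. Whether segment $j$ is counted is known when it opens.

Because the scores are fixed, the error at each position of a segment is determined when it opens. Given the past, the rate $p$ and the length $N_j$, the first label is uniform over the first $N_j-1$ positions. So $D_j$ is conditionally unbiased for the segment's total error, and $|D_j|\le N_j$.

Given $p$, the length $N_j$ has mean $2/p$ and second moment at most $6/p^2$. Hence

$$\mathbb EQ\le\mathbb E\sum_jN_j^2\le\frac3c\,\mathbb E\sum_jN_j\le\frac3c\Big(T+\frac2c\Big)\le\frac{9T^2}n.$$

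The estimation errors are martingale differences across segments. For $f=1$ and $f=1-2q$, this gives

$$\mathbb E|\mathcal E(f)|\le\frac{3T}{\sqrt n}+\frac2c\le\frac{5T}{\sqrt n}.$$

Lemma 1 with $\gamma=\sqrt n/(3T)$ yields $\mathbb E\,\mathrm{Gap}\le11n^{-1/2}$ and $\mathbb E\,\mathrm{Reg}\le8n^{-1/2}$. ∎
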